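\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\scsubsection}[1]{\begin{center}{\it #1}\end{center}}
\def\var{\mathrm{var}}
\def\mR{\mathbb{R}}
\def\mZ{\mathbb{Z}}
\def\fB{\bar{\bar f}_B}
\def\Rp{R_{\rm page}}
\def\Rl{R_{\rm line}}
\def\SE{\widehat{\mathrm{SE}}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large A Balanced Shuffle for Sequential Addressing Subsampling with Rate Optimal Variance}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sequential addressing subsampling (SAS) shuffles a file of $N$ records once and afterwards reads $B$ runs of $n$ consecutive records. Pan et al.\ (2021) showed that the SAS mean has asymptotic variance $\sigma^2\{N^{-1}+(nB)^{-1}\}$. We replace the random shuffle by a balanced shuffle, which takes $O(N\log N)$ operations and does not know the function to be averaged. For $d$-dimensional records with a density bounded above and below on a cube, and a function of any smoothness $s$, the variance becomes $\sigma^2N^{-1}\{1+o(1)\}+O(B^{-1}n^{-1-2s/d})$ when the runs start at multiples of $n$. No ordering of the file has a better rate. One run much longer than $N^{d/(d+2s)}$ is therefore as precise as the whole sample. For $s>d/2$, this is below the $\sqrt N$ records required by existing guarantees for equally weighted thinning. The main tool is a partition of a random sample into groups of bounded size whose total squared moment imbalance is bounded in expectation. Standard errors and general statistics are also studied.
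\end{abstract}

\csection{INTRODUCTION}

When a dataset does not fit into memory, subsamples have to be fetched from the hard drive, where locating a record costs much more than reading the next one. Pan et al.\ (2021) proposed {\it sequential addressing subsampling} (SAS) for this situation. The $N$ records are randomly shuffled once. Every subsample then consists of $n$ consecutive records, and the means of $B$ subsamples are averaged. Their Theorem 1 states that this average has variance
\begin{equation}\label{eq:pan}
\sigma^2\Big(\frac1{nB}+\frac1N\Big)\{1+o(1)\}.
\end{equation}
They extend the formula to smooth functions of the mean under the condition $\sqrt N=o(n)$.

By (\ref{eq:pan}), the precision of the whole sample is reached only if $nB/N\to\infty$, so the file must be read many times over. Related work retains a requirement of this kind. Gao et al.\ (2023) obtain the same two terms for bagging. Bias corrections permit a smaller $n$ (Zou et al., 2021; Wu et al., 2023), and disjoint blocks avoid repeated records (Politis, 2021), but $nB$ must still be of order $N$ at least. The preparation schemes of Salloum et al.\ (2017) and Livne et al.\ (2023) aim at blocks that resemble simple random samples. However, the preparation step handles every record anyway, and it could produce blocks that are better than random. This leads to the question studied here. How small can the SAS variance be made by ordering the file, if the function $f$ to be averaged is chosen afterwards?

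Three lines of research bear on this question. The first is stratification (Haber, 1966; Wang et al., 2026), which exploits at most one derivative of $f$. The second is discrepancy based selection. It includes the cube method (Deville and Till\'e, 2004), gradient balancing (Lu et al., 2022), kernel thinning (Dwivedi and Mackey, 2024), and the method of Bansal and Jiang (2025). These methods are the closest to ours, because they produce equally weighted subsets of a given sample. Their guarantees for the squared error are at best of order $n^{-2}$, which calls for at least $\sqrt N$ records. The third is numerical integration. For $d$ variables and smoothness $s$, the optimal mean squared error of a randomized rule is of order $n^{-1-2s/d}$ (Bakhvalov, 1959). The high order constructions place their nodes freely (Haber, 1969; Chopin and Gerber, 2024) or use unequal weights (Hayakawa et al., 2022). A shuffle can do neither. It must also place every record, so that finding one good subset is not enough.

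In this paper, we show that a shuffle can nevertheless attain Bakhvalov's rate for every $s$, without a logarithmic loss. We cut the data into small cells and partition each cell into groups of bounded size. Nearly all groups reproduce the polynomial moments of their cell almost exactly. A block of the file then receives one group from every cell.

The difficulty lies in the partition, and we borrow three ideas for it. Rough balance comes from the rounding argument of B\'ar\'any and Grinberg (1981). Fine balance comes from the differencing method of Karmarkar and Karp (1982), in a multivariate form close to that of Turner et al.\ (2020), who split a random sample into two large groups. Leftover records are handled through a shrinking sequence of reserves, as in iterative absorption (Glock et al., 2023). As far as we know, the resulting partition into bounded groups is new.

Our contributions are threefold. First, under a density condition, we replace the term $(nB)^{-1}$ in (\ref{eq:pan}) by $B^{-1}n^{-1-2s/d}$. This holds for every $s$ if subsamples start at multiples of $n$. It holds for $s\le d/2+1$ if they start at an arbitrary record, as in the original method. Second, we show that no ordering has a better rate. Third, we give an exactly unbiased variance estimator, and we obtain full efficiency for general statistics with $n$ far below $\sqrt N$. These are results on rates. The constants in our construction are very large, and we report no experiments.

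The remainder of the paper proceeds as follows. Section 2 describes the balanced shuffle. Section 3 states the theoretical results, and Section 4 gives examples. Section 5 concludes. The proofs are collected in the appendix.

\csection{THE BALANCED SHUFFLE}

\csubsection{The Sequential Addressing Subsampling}

Let the file contain records $X_1,\dots,X_N\in\mR^d$. We assume that $N=nL$ for an integer $L\ge2$. Otherwise, fewer than $n$ randomly chosen records may be left out. After the file has been reordered, we call its $L$ successive blocks of $n$ records {\it pages}.

We consider two sampling rules. With {\it line starts}, a subsample begins at a uniformly chosen record and wraps around at the end of the file, as in Algorithm 2 of Pan et al.\ (2021). With {\it page starts}, a subsample is a uniformly chosen page. Both rules need one random addressing per subsample. The $B$ starting points are drawn independently.

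\csubsection{Cells and Pages}

The shuffle is given in Algorithm \ref{al:shuffle}. It has three integer parameters: a degree $r\ge1$, a block length $q$, and a minimal group size $k_0\le n$. Its cells are statistically equivalent blocks in the manner of Gessaman (1970).

\begin{algorithm}[ht]
\caption{Balanced shuffle}\label{al:shuffle}
\begin{algorithmic}
\STATE \textbf{Input}: $N=nL$ records; parameters $r$, $q$ and $k_0$.
\STATE $J\leftarrow\lfloor(n/k_0)^{1/d}\rfloor$;
\STATE For $Q\in\{1,\dots,J\}^d$, fix $k_Q\in\{\lfloor n/J^d\rfloor,\lceil n/J^d\rceil\}$ with $\sum_Qk_Q=n$;
\FOR{$j=1,\dots,d$}
\STATE Sort each current part of the file by coordinate $j$ and cut it into $J$ consecutive parts, with sizes such that the final part $Q$, called a cell, has $k_QL$ records;
\ENDFOR
\STATE Partition each cell $Q$ into $L$ groups of size $k_Q$ by Algorithm \ref{al:group};
\STATE Number the groups of each cell uniformly at random, independently across cells;
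\STATE \textbf{Output}: the file whose $\ell$th page lists the $\ell$th group of every cell, with the cells in lexicographic order.
\end{algorithmic}
\end{algorithm}

Note that $k_0\le k_Q\le2^dk_0$. We call the last record before a cut a {\it cut record}. For data in $[0,1]^d$, the cutting coordinates of these records, together with $0$ and $1$, enclose each cell in a box. A cell contains at most $d$ cut records. Before grouping, we rescale the coordinates so that the box becomes $[0,1]^d$. If the data do not lie in $[0,1]^d$, or if the box is degenerate, any grouping may be used.

\csubsection{Grouping}

Let $Z_1,\dots,Z_M$ be the rescaled records of a cell, where $M=kL$. Let $\phi(z)\in[0,1]^p$ list the $p=\binom{d+r}{d}-1$ monomials of degrees $1,\dots,r$. Unless it has a subscript, $\|\cdot\|$ is the maximum norm. Define the {\it imbalance} of a set $S$ of records by
\[
e(S)=\sum_{i\in S}\{\phi(Z_i)-\bar\phi\},\qquad\text{where }\bar\phi=M^{-1}\sum_{i=1}^M\phi(Z_i).
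\]
Each group will consist of a roughly balanced {\it core} of $k-\kappa$ records and a {\it corrector} of $\kappa=2q(2^{6p}-1)$ records. The correctors come from a pool that has not been used before. What remains of the pool supplies the cores of the next round, whose pool is half as large. Algorithm \ref{al:group} gives the details.

\begin{algorithm}[ht]
\caption{Grouping within a cell}\label{al:group}
\begin{algorithmic}
\STATE \textbf{Input}: $M=kL$ rescaled records.
\STATE List the records in random order, except that cut records come last;
\STATE $m_0\leftarrow$ the largest power of two with $4m_0\le M$;
\FOR{$m=m_0,m_0/2,\dots,1$}
\STATE Let $O$ be the set of ungrouped records in positions greater than $2m$;
\STATE $K\leftarrow\lfloor|O|/(k-\kappa)\rfloor$; leave the loop if $K=0$;
\STATE Split $K(k-\kappa)$ records of $O$ into cores $S_1,\dots,S_K$ by Lemma \ref{le:split} in Appendix A;
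\STATE Leave the loop if $\|e(S_i)\|>3p+4$ for some $i$;
\STATE Let $b$ be a point of $m^{-2}\mZ^p$ nearest to $\bar\phi$;
\STATE Run the correction of Section 2.4 on the pool in positions $m+1,\dots,2m$, with center $b$ and targets $y_i=-e(S_i)$; leave the loop if it fails;
\STATE Join each core with its corrector to form a group;
\ENDFOR
\STATE Divide the ungrouped records arbitrarily into groups of size $k$;
\STATE \textbf{Output}: $L$ groups of size $k$.
\end{algorithmic}
\end{algorithm}

\csubsection{Correction}

The correction receives a pool of $m$ records, a center $b$, and targets $y_1,\dots,y_K$ with $\|y_i\|\le3p+4$. The {\it value} of a subset $S$ of the pool is $\sum_{i\in S}\{\phi(Z_i)-b\}$. Put
\[
G=2\lceil m^{1/(3p)}\rceil,\qquad a_t=4(3p+4)G^{-t},\qquad D_t=[-a_t,a_t]^p,\qquad w_t=a_{t+1}/6.
\]
The lists below consist of disjoint subsets of the pool, ordered by their smallest positions.

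\medskip
\noindent\textbf{Step 1}: Cut the pool into $\lfloor m/q\rfloor$ blocks of $q$ records. The blocks with values in $D_0$ form list $0$.

\medskip
\noindent\textbf{Step 2}: For $t=0,\dots,6p-1$, set aside the first half of list $t$ as {\it stock} $t$. Divide $D_t$ into $G^p$ congruent cubes, and assign each member of the second half to the cube containing its value. Since $G$ is even, reflection in the origin pairs these cubes. Match the members of paired cubes in list order, until one of the two cubes is exhausted. The unions of matched members whose values lie in $D_{t+1}$ form list $t+1$.

\medskip
\noindent\textbf{Step 3}: Start with residuals $\rho_i=y_i$. For $t=0,\dots,6p-1$, perform two operations. Here {\it bin} $z\in\mZ^p$ consists of the members of stock $t$ with values in $w_t(z+[-1/2,1/2)^p)$.
\begin{itemize}
\item First, let $\tau_i\in\mZ^p$ be obtained by rounding $\rho_i/w_t$ to the nearest integers. Sort the targets by $\tau_i$, and let $z_i$ run cyclically through $\{1,\dots,G\}^p$ along the sorted list.
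\item Second, give target $i$ one unused member of bin $z_i$ and one of bin $\tau_i-z_i$. Subtract their values from $\rho_i$. If a required member is not available, the correction fails.
\end{itemize}

After stage $t$, we have $\|\rho_i\|\le3w_t/2=a_{t+1}/4$. Hence a successful correction returns disjoint correctors of size $\sum_{t<6p}2q2^t=\kappa$. Their values are within $a_{6p}/4\le(3p+4)m^{-2}$ of the targets. Since $\|b-\bar\phi\|\le m^{-2}$, each group $S$ formed in round $m$ satisfies
\begin{equation}\label{eq:fine}
\|e(S)\|\le C_1m^{-2},\qquad C_1=3p+4+\kappa.
\end{equation}

\noindent{\bf Remark 1.} The shuffle consists of sorts and scans, so it can be run on the hard drive. In round $m$, the splitting takes $O(\log m)$ scans of $O(m)$ records, and the correction takes a bounded number of sorts of $O(m)$ items of bounded size. The values of $m$ decrease geometrically. For fixed parameters, the whole preparation thus takes $O(N\log N)$ operations on real numbers. With merge sort, the memory needs to hold only a bounded number of records and $O(\log N)$ counters.

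\csection{THEORETICAL RESULTS}

\csubsection{Notations}

Let $X_1,\dots,X_N$ be independent with common distribution $P$. For $f\in L^2(P)$, write $\mu=Ef(X_1)$, $\sigma^2=\var\{f(X_1)\}$ and $\bar f=N^{-1}\sum_if(X_i)$. Let $\bar f_{(b)}$ be the mean of $f$ over the $b$th subsample. The SAS estimator is $\fB=B^{-1}\sum_{b=1}^B\bar f_{(b)}$. The setting of (\ref{eq:pan}) is $d=1$ and $f(x)=x$.

Under either sampling rule, each record enters a subsample with probability $n/N$. Given the ordered file, the $\bar f_{(b)}$ are therefore independent with mean $\bar f$. It follows that, for every ordering method,
\begin{equation}\label{eq:identity}
E(\fB)=\mu,\qquad\var(\fB)=\frac{\sigma^2}N+\frac{R(f)}B,\qquad\text{where }R(f)=E(\bar f_{(1)}-\bar f)^2.
\end{equation}
We write $\Rp$ and $\Rl$ for the two rules. The random shuffle has $R(f)=\sigma^2(n^{-1}-N^{-1})$.

For $s>0$, let $\|f\|_s$ be the H\"older norm on $[0,1]^d$. It is the smallest number that bounds all partial derivatives of order at most $s_0=\lceil s\rceil-1$, as well as the $(s-s_0)$-H\"older constants of those of order $s_0$. Put
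\[
\alpha=1+2s/d.
\]
Our rates require the following condition.
\begin{itemize}
\item[(C1)] $P$ is supported on $[0,1]^d$, where it has a density between $\lambda^{-1}$ and $\lambda$ for some $\lambda\ge1$.
\end{itemize}
The key property of the grouping is stated in the next lemma.

\begin{lemma}\label{le:key}
There are integers $q$ and $k_0\ge2d$, depending only on $(d,r,\lambda)$, with the following property. Let $k\ge k_0$ and $M=kL$. Suppose that at most $d$ of $Z_1,\dots,Z_M\in[0,1]^d$ are fixed cut records, and that the others are independent with a common density between $\lambda^{-2}$ and $\lambda^2$. Then the groups $S_1,\dots,S_L$ returned by Algorithm \ref{al:group} satisfy
\[
E\sum_{\ell=1}^L\|e(S_\ell)\|^2\le C,
\]
where $C$ depends only on $(d,r,\lambda,k)$.
\end{lemma}

\noindent
Lemma \ref{le:key} is proved in Appendices A and B. For random groups, the sum would grow linearly in $L$. Here it stays bounded, although the group size does not grow. From now on, $q$ and $k_0$ are those of Lemma \ref{le:key}.

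\csubsection{The Sample Mean}

We now state the main result.

\begin{theorem}\label{th:main}
Let the file be ordered by Algorithm \ref{al:shuffle}, and let $n\ge k_0$.

\noindent(i) For every $P$ on $\mR^d$, every $f\in L^2(P)$ and either sampling rule, $R(f)\le2^dk_0\sigma^2/n$. Moreover, as $n\to\infty$, uniformly in $N$ and $B$,
\[
\var(\fB)=\frac{\sigma^2}N+o\Big(\frac1{nB}\Big).
\]
(ii) Assume (C1). There is a constant $C$, depending only on $(d,r,\lambda)$, such that for all $0<s\le r+1$ and all $f$,
\begin{align}
\Rp(f)&\le C\|f\|_s^2\Big(\frac1{n^{1+2s/d}}+\frac1{n^{2/d}N}\Big),\label{eq:page}\\
\Rl(f)&\le C\|f\|_s^2\Big(\frac1{n^{1+2s/d}}+\frac1{n^{2/d}N}+\frac1{n^{2+2/d}}\Big).\label{eq:line}
\end{align}
In particular, let $\|f\|_s<\infty$, $\sigma>0$ and $n\to\infty$. With page starts, and also with line starts if $s\le d/2+1$,
\begin{equation}\label{eq:main}
\var(\fB)=\frac{\sigma^2}N\{1+o(1)\}+O\Big(\frac1{n^{1+2s/d}B}\Big).
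\end{equation}
\end{theorem}

\noindent
Theorem \ref{th:main} is proved in Appendix C. Part (i) is an effect of stratification alone. It shows that the subsampling term in (\ref{eq:pan}) drops to a smaller order for every fixed $f$, even if (C1) fails. Part (ii) rests on Lemma \ref{le:key}. For $s>d/2$, the rate $n^{-\alpha}$ is faster than $n^{-2}$. One shuffled file serves all $f$ and all $s\le r+1$, and $r$ may be any fixed integer.

\medskip
\noindent{\bf Remark 2.} Knowledge of $s$ and $\lambda$ can be avoided at a small price. Take $r$ and $\lambda$ equal to the largest integer $j\le n$ for which the corresponding $k_0$ and $C$ are at most $\log n$. This integer tends to infinity. Hence, for every $s$ and every $P$ satisfying (C1), the bounds (\ref{eq:page}) and (\ref{eq:line}) hold with $C=\log n$ for all large $n$.

\medskip
The next theorem shows that the exponent in (\ref{eq:main}) cannot be improved.

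\begin{theorem}\label{th:lower}
Assume (C1), and let $1\le\nu\le N/(4^{d+3}\lambda)$. Let $T$ be an estimator that may use all records and independent random numbers, but that learns about $f$ only through its values at $\nu$ adaptively chosen points. Then
\[
\sup_{\|f\|_s\le1}E(T-\bar f)^2\ge c\,\nu^{-1-2s/d},
\]
where $c>0$ depends only on $(d,s,\lambda)$. Consequently, for $s\le r+1$, $k_0\le n\le N/(4^{d+3}\lambda)$ and page starts,
\begin{equation}\label{eq:minimax}
\inf\sup_{\|f\|_s\le1}\var(\fB)\asymp\frac1N+\frac1{n^{1+2s/d}B},
\end{equation}
where the infimum is over all randomized orderings that do not depend on $f$. The same holds for line starts if $s\le d/2+1$.
\end{theorem}

\noindent
The proof, given in Appendix D, adapts the argument of Bakhvalov (1959) to the empirical mean. Together, the two theorems determine how many records an analysis must read. If $n/N^{d/(d+2s)}\to\infty$, the plain mean of one page reproduces $\bar f$ with mean squared error $o(N^{-1})$, uniformly over $\|f\|_s\le1$. No estimator achieves this with $O(N^{d/(d+2s)})$ evaluations of $f$, even if it uses weights and random addressing.

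\csubsection{The Inference of Sample Mean}

The standard error of Pan et al.\ (2021) infers $\sigma^2$ from the spread of the subsample means. After balancing, this spread is too small, and the variation within subsamples has to be used. For $B\ge2$, let $V_B=(B-1)^{-1}\sum_b(\bar f_{(b)}-\fB)^2$. Let $W_B$ be the average of the $B$ within-subsample variances of $f$, each with divisor $n$. Define
\begin{equation}\label{eq:se}
\SE^2(f)=\frac{V_B}B+\frac{V_B+W_B}{N-1}.
\end{equation}
The following condition describes the regime of full efficiency. It allows a fixed $B$.
\begin{itemize}
\item[(C2)] Algorithm \ref{al:shuffle} and page starts are used, $s\le r+1$, $n\to\infty$, and $N=o(n^\alpha B)$.
\end{itemize}

\begin{theorem}\label{th:se}
For every ordering, either sampling rule and every $f\in L^2(P)$, we have $E\{\SE^2(f)\}=\var(\fB)$. If (C1) and (C2) hold, $\|f\|_s<\infty$ and $\sigma>0$, then $N\SE^2(f)\to\sigma^2$ in probability and
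\[
(\fB-\mu)/\SE(f)\to_dN(0,1).
\]
\end{theorem}

\noindent
Theorem \ref{th:se} is proved in Appendix E. Two pages thus suffice for a confidence interval that is asymptotically as short as the one based on all $N$ records.

\csubsection{General Statistics}

Now let $f$ be a vector of finitely many functions, with mean $\mu$ and covariance matrix $\Sigma$. For $\theta=g(\mu)$, the SAS estimator is $\hat\theta_B=B^{-1}\sum_bg(\bar f_{(b)})$. Write $\dot g$ for the gradient of $g$. We replace the condition $\sqrt N=o(n)$ by a weaker one.
\begin{itemize}
\item[(C3)] $\sqrt N=o(n^\alpha)$.
\end{itemize}
If $B$ is bounded, (C3) follows from (C2).

\begin{theorem}\label{th:general}
Assume (C1)--(C3). Suppose that each component of $f$ has a finite norm $\|\cdot\|_s$, and that $g$ is twice continuously differentiable near $\mu$. Then $\hat\theta_B=g(\bar f)+o_p(N^{-1/2})$. If also $B\ge2$ and $\dot g(\mu)^\top\Sigma\dot g(\mu)>0$, then
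\[
(\hat\theta_B-\theta)\big/\SE\big(\dot g(\fB)^\top f\big)\to_dN(0,1).
\]
\end{theorem}

The same phenomenon occurs for estimating equations. In this case the relevant function depends on the unknown parameter, so it is not available when the file is prepared. Let $\Theta$ be a compact subset of a Euclidean space, and let $\psi(x,\theta)$ have the same dimension as $\theta$. Let $\hat\theta_{(b)}$ and $\hat\theta$ minimize over $\Theta$ the Euclidean norm of the mean of $\psi(\cdot,\theta)$, taken over the $b$th subsample and over the whole sample, respectively.

\begin{theorem}\label{th:z}
Assume (C1), and (C2) with a fixed $B$. Let $\psi$ and $\partial_\theta\psi$ be continuous on $[0,1]^d\times\Theta$. Suppose that $E\psi(X_1,\theta)$ has a unique zero $\theta_0$, that $\theta_0$ is interior to $\Theta$, and that $A=E\partial_\theta\psi(X_1,\theta_0)$ is nonsingular. If each component of $\psi(\cdot,\theta_0)$ has a finite norm $\|\cdot\|_s$, then $\hat\theta_{(b)}=\hat\theta+o_p(N^{-1/2})$ for each $b$.
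\end{theorem}

\noindent
Theorems \ref{th:general} and \ref{th:z} are proved in Appendix F.

\csection{EXAMPLES}

We give three examples. The first illustrates the gain. The other two explain the roles of (C1) and of page starts.

{\sc Example 1.} The coefficient of variation, the correlation coefficient and the least squares coefficients are smooth functions of polynomial moments, provided that their denominators do not vanish. Under (C1), fix $\varepsilon\in(0,1)$ and take $s=r+1>d(\varepsilon^{-1}-1)/2$. By Theorem \ref{th:general}, one page of $n\asymp N^\varepsilon$ records is fully efficient for all of them. The same page is fully efficient for the mean of any infinitely differentiable function. For finite smoothness, take $d=2$ and $s=4$. The number of records read must then grow faster than $N^{1/5}$. The corresponding thresholds are $N^{1/2}$ for a guarantee of order $n^{-2}$, and $N$ for (\ref{eq:pan}).

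{\sc Example 2.} Let $P$ be uniform on $[0,1/3]\cup[2/3,1]$. Let $f$ be infinitely differentiable, equal to $0$ on the first interval and to $1$ on the second. Every subsample sum is an integer. If $n$ is odd and $n=o(\sqrt N)$, then $n\bar f=n/2+o_p(1)$. Hence $R(f)\ge\{1/4-o(1)\}n^{-2}$ for every ordering. The lower bound on the density in (C1) therefore cannot simply be omitted.

{\sc Example 3.} Assume (C1), use line starts, and let $f_j(x)=x_j$. The mean vectors of two subsamples with adjacent starts differ by $n^{-1}$ times the difference of two distinct records. Let $\Delta$ be the Euclidean distance from $X_1$ to its nearest neighbor in the sample. Averaging over the starts gives, for every ordering,
\[
\sum_{j=1}^d\Rl(f_j)\ge\frac{E\Delta^2}{4n^2}\ge\frac c{n^2N^{2/d}}.
\]
The last step uses $\Pr(\Delta\le u)\le N\lambda(2u)^d$. With bounded $B$, full efficiency then requires $n/N^{1/2-1/d}\to\infty$. For $d\ge3$ and large $s$, no ordering reaches the threshold $N^{d/(d+2s)}$ with line starts.

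\csection{CONCLUSION}

We have shown that the term $(nB)^{-1}$ in the SAS variance comes from the random shuffle and is not imposed by sequential reading. A balanced shuffle with $O(N\log N)$ operations reduces it to the optimal order $B^{-1}n^{-1-2s/d}$. The estimator remains an unweighted average of consecutive records.

Several questions remain open. First, our value of $k_0$ grows extremely fast with $d$ and $r$. Practical use would need a grouping rule with much smaller constants. Second, unlike the random shuffle, our ordering is built for a given $n$. It would be useful to serve many subsample sizes at once. Third, we have not determined the optimal rate for line starts when $s>d/2+1$, nor the rates for distributions with atoms or unbounded support.

\csection{APPENDIX}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,r,\lambda)$ and may change from line to line. In Appendices A and B, $Z$ has a density between $\lambda^{-2}$ and $\lambda^2$ on $[0,1]^d$, and $\beta=E\phi(Z)$.

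\scsubsection{Appendix A. Three Auxiliary Lemmas}

The first lemma produces the cores. Its rounding step is the standard one of B\'ar\'any and Grinberg (1981).

\begin{lemma}\label{le:split}
Any set $S$ of $Ku$ records can be split into $K$ sets $S_i$ of size $u$ such that $\|e(S_i)-e(S)/K\|\le3(p+1)$ for every $i$.
\end{lemma}

\begin{proof}
Let $K\ge2$ and $K'=\lfloor K/2\rfloor$. Give every record the weight $x_i=K'/K$. Whenever $p+2$ weights lie in $(0,1)$, we can change them, preserving $\sum x_i$ and $\sum x_i\phi(Z_i)$, until one of them reaches $0$ or $1$. One scan therefore leaves at most $p+1$ fractional weights. Their sum is an integer, so they can be rounded without changing $\sum x_i=K'u$. The records of weight one form a set $S'$ with $\|e(S')-(K'/K)e(S)\|\le p+1$. The analogous bound holds for $S\setminus S'$.

Apply this step recursively. Consider a chain $S=S^0\supset\dots\supset S^j$ in the recursion, with $|S^i|=K_iu$ and $K_j=1$. Then $\|e(S^i)/K_i-e(S^{i-1})/K_{i-1}\|\le(p+1)/K_i$ and $K_{i-1}\ge3K_i/2$. Summing over $i$ proves the lemma.
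\end{proof}

The second lemma fixes the block length $q$. We use the following consequence of Proposition 2.1 of Stein and Wainger (2001). If $U$ is uniform on $[0,1]^d$, then
\begin{equation}\label{eq:vdc}
|E\exp\{i\xi^\top\phi(U)\}|\le C\|\xi\|^{-1/r}\qquad\text{for all }\xi\in\mR^p\setminus\{0\}.
\end{equation}

\begin{lemma}\label{le:density}
There is an integer $q$, depending only on $(d,r,\lambda)$, such that the sum of $q$ independent copies of $\phi(Z)-\beta$ has a density between $c$ and $C$ on $\{y:\|y\|\le a_0+1\}$.
\end{lemma}

\begin{proof}
Let $U_1,U_2,\dots$ be independent and uniform, and put $Y_j=\sum_{i\le j}\phi(U_i)$. The law of a sum of $q$ copies of $\phi(Z)$ lies between $\lambda^{-2q}$ and $\lambda^{2q}$ times the law of $Y_q$. It thus suffices to bound the density of $Y_q$ at $q\beta+y$.

By (\ref{eq:vdc}), the characteristic function of $Y_j$ is integrable for $j>pr$. Then $Y_j$ has a bounded continuous density, which gives the upper bound. The density of $Y_{pr+1}$ is bounded away from zero on some cube. Repeated convolution enlarges this cube as much as we wish. Hence there are $q_1$ and $v$, depending only on $(d,r)$, such that the density of $Y_{q_1}$ is at least $c$ within distance $a_0+p+3$ of $v$.

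Let $\Gamma$ be the convex hull of $\phi([0,1]^d)$. The point $E\phi(U)$ is interior to $\Gamma$, because a nonconstant polynomial cannot equal its maximum almost everywhere. Also, $\beta=\lambda^{-2}E\phi(U)+(1-\lambda^{-2})\gamma$ for some $\gamma\in\Gamma$. So $\Gamma$ contains a ball of radius $c$ around $\beta$. For a large enough $q$, depending only on $(d,r,\lambda)$, we obtain
\[
\frac{q\beta-v}{q-q_1}=\beta+\frac{q_1\beta-v}{q-q_1}\in\Gamma.
\]
By Carath\'eodory's theorem, this point is a convex combination of $p+1$ values of $\phi$. Round the weights to multiples of $1/(q-q_1)$, keeping their sum. This gives points $x_1,\dots,x_{q-q_1}\in[0,1]^d$ with $\|\sum_i\phi(x_i)-(q\beta-v)\|\le p+1$.

Since $\phi$ is Lipschitz, the event $\|Y_q-Y_{q_1}-(q\beta-v)\|\le p+2$ has probability at least $c$. On this event, $q\beta+y-(Y_q-Y_{q_1})$ is within $a_0+p+3$ of $v$ whenever $\|y\|\le a_0+1$. As $Y_{q_1}$ is independent of $Y_q-Y_{q_1}$, the lower bound follows by convolution.
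\end{proof}

The third lemma shows that the correction succeeds for all centers and targets simultaneously. This uniformity is needed because the center and the targets depend on the pool through $\bar\phi$.

\begin{lemma}\label{le:correct}
There are $\eta\in(0,1)$ and $m_1$, depending only on $(d,r,\lambda)$, with the following property. Let the pool consist of $m\ge m_1$ independent copies of $Z$. With probability at least $1-e^{-\sqrt m}$, the correction succeeds for every $b\in m^{-2}\mZ^p$ with $\|b-\beta\|\le2m^{-1/4}$, and for every list of $K\le\eta m$ targets of norm at most $3p+4$.
\end{lemma}

\begin{proof}
We fix $b$ in the first two steps, and we take $m$ so large that $q\|b-\beta\|\le1$.

\medskip
\noindent{\sc Step 1. Distribution of the lists.}
Let $\mathcal F_t$ be generated by the discrete outcomes used to build lists $0,\dots,t$. These are the indicators of which blocks and unions were retained, and the cubes assigned at levels below $t$. Then $\mathcal F_t$ determines the members of list $t$ and their order. We claim that, given $\mathcal F_t$, their values are independent, with densities between $\Lambda_t^{-1}$ and $\Lambda_t$ times the uniform density on $D_t$. Here $\Lambda_t$ depends only on $(d,r,\lambda,t)$.

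For $t=0$, the claim follows from Lemma \ref{le:density}. That lemma also shows that each block is retained with probability at least $c$.

Suppose that the claim holds for $t$. Condition further on the cubes assigned to the second half of list $t$. This determines the matching. The values remain independent, and each has a density between $\Lambda_t^{-2}$ and $\Lambda_t^2$ times the uniform density on its cube. Two paired cubes have the form $v+D_{t+1}$ and $-v+D_{t+1}$. On $D_{t+1}$, the convolution of their uniform densities lies between $2^{-p}$ and $1$ times the uniform density on $D_{t+1}$. For the value of a matched pair, the corresponding factors are therefore $2^{-p}\Lambda_t^{-4}$ and $\Lambda_t^4$. Hence the pairs are retained independently, each with probability at least $2^{-p}\Lambda_t^{-4}$. Conditioning on the retention indicators proves the claim with $\Lambda_{t+1}=2^p\Lambda_t^8$.

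\medskip
\noindent{\sc Step 2. Supply.}
A sum of independent indicators with mean $u$ is below $u/2$ with probability at most $e^{-u/8}$. Note also that $m/G^p\ge4^{-p}m^{2/3}$. By these two facts, each statement in the next paragraph fails with conditional probability at most $Cm\exp(-cm^{2/3})$.

List $0$ has at least $cm$ members. If list $t$ has at least $cm$ members, then every cube receives at least $cm/G^p$ members of its second half. In that case there are at least $cm$ matched pairs, and list $t+1$ has at least $cm$ members. Furthermore, $w_t=a_t/(6G)$. So the region defining a bin $z$ with $\|z\|\le3G$ lies in $D_t$ and occupies the fraction $(12G)^{-p}$ of it. Every such bin therefore contains at least $cm/G^p$ members of stock $t$.

There are only $6p$ levels. Hence there is a constant $\eta\in(0,1)$ such that, except with probability $Cm\exp(-cm^{2/3})$,
\begin{equation}\label{eq:supply}
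\text{every bin $z$ with $\|z\|\le3G$, in every stock, has at least $4\eta m/G^p$ members.}
\end{equation}
There are at most $(5m^2)^p$ admissible centers. For large $m$, (\ref{eq:supply}) thus holds for all of them with probability at least $1-e^{-\sqrt m}$.

\medskip
\noindent{\sc Step 3. Demand.}
This step is deterministic. At the start of stage $t$, we have $\|\rho_i\|\le a_t/4$. Hence $\|\tau_i\|\le3G/2+1/2\le2G$, and both requested bins have indices of norm at most $3G$.

Fix a bin $z$. At most $K/G^p+1$ targets have $z_i=z$. The $K_\tau$ targets with $\tau_i=\tau$ are consecutive in the sorted list, so at most $K_\tau/G^p+1$ of them have $\tau_i-z_i=z$. Summing over $\tau$, the total demand for bin $z$ is at most
\[
2K/G^p+1+(4G+1)^p.
\]
Since $K\le\eta m$ and $G^{2p}\le Cm^{2/3}$, this is at most $4\eta m/G^p$ for large $m$. By (\ref{eq:supply}), every request is served.
\end{proof}

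\scsubsection{Appendix B. Proof of Lemma 1}

Take $q$ from Lemma \ref{le:density} and $\eta$ from Lemma \ref{le:correct}. Let $k_0=\kappa+\lceil\max\{6/\eta,12\kappa,2d\}\rceil$. In this proof, constants may also depend on $k$. Let $m_*\ge\max\{m_1,2k\}$ be a large constant power of two.

\medskip
\noindent{\sc Step 1. Good events.}
For a power of two $m$ with $m_*\le m\le m_0$, let $\mathcal E_m$ be the event that the following three statements hold. First, $\|\bar\phi-\beta\|\le m^{-1/4}$. Second, the mean of $\phi$ over the first $2m$ positions is within $m^{-1/4}$ of $\beta$. Third, the conclusion of Lemma \ref{le:correct} holds for the pool in positions $m+1,\dots,2m$.

Since $M\ge4m$ and $M\ge2d$, the first $2m$ positions contain no cut record. Hoeffding's inequality and Lemma \ref{le:correct} give
\begin{equation}\label{eq:bad}
\Pr(\mathcal E_m^c)\le C\exp(-c\sqrt m).
\end{equation}

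\noindent{\sc Step 2. Success of the rounds.}
Suppose that round $m\ge m_*$ is reached. We first show that, at its start,
\begin{equation}\label{eq:size}
m\le|O|\le6m.
\end{equation}
For $m=m_0$, this follows from $4m_0\le M<8m_0$. If (\ref{eq:size}) holds, the choice of $k_0$ gives $K\le\eta m$ and $\kappa K\le m/2$. After a successful round, the next set $O$ consists of $m-\kappa K$ pool records and fewer than $k$ other records. Its size is between $m/2$ and $3m$. This is (\ref{eq:size}) for the next round.

Now assume $\mathcal E_m$. The first $2m$ positions have an imbalance of norm at most $4m^{3/4}$. By (\ref{eq:fine}), the groups of all earlier rounds have a total imbalance of norm at most $\sum_{m'>m}C_1/m'\le C_1$, where $m'$ runs over powers of two. The imbalance of the whole cell is zero. Hence $\|e(O)\|\le4m^{3/4}+C_1$.

Fewer than $k$ records of $O$ are omitted from the cores, and $K\ge m/k-1\ge m/(2k)$. By Lemma \ref{le:split}, every core satisfies
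\[
\|e(S_i)\|\le3(p+1)+\frac{2k(4m^{3/4}+C_1+k)}m\le3p+4,
\]
provided that $m_*$ is large enough. Moreover, $\|b-\beta\|\le2m^{-1/4}$ and $K\le\eta m$. So round $m$ succeeds on $\mathcal E_m$.

\medskip
\noindent{\sc Step 3. Total imbalance.}
Every group has $\|e(S)\|\le k$. Thus $u$ records contribute at most $uk$ to $\sum_\ell\|e(S_\ell)\|^2$, however they are grouped. If the loop is left in a round $m\ge m_*$, then $\mathcal E_m$ has failed, and at most $8m$ records are ungrouped by (\ref{eq:size}). Otherwise, at most $8m_*$ records remain after the rounds with $m\ge m_*$. This includes the case $m_0<m_*$. A successful round with $m\ge m_*$ contributes at most $C_1^2m^{-3}$. Summing over powers of two gives
\[
E\sum_{\ell=1}^L\|e(S_\ell)\|^2\le8m_*k+\sum_{m_*\le m\le m_0}\big\{C_1^2m^{-3}+8mk\Pr(\mathcal E_m^c)\big\}.
\]
By (\ref{eq:bad}), the right side is bounded uniformly in $L$. \qed

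\scsubsection{Appendix C. Proof of Theorem 1}

\noindent{\sc Step 1. Reduction to cells.}
Let $\bar f_Q$ and $v_Q$ be the empirical mean and variance of $f$ in cell $Q$, with divisor $k_QL$. Let $T_{Q1},\dots,T_{QL}$ be the sums of $f-\bar f_Q$ over the groups of this cell. Then $\sum_\ell T_{Q\ell}=0$ and $\sum_Qk_Q\bar f_Q=n\bar f$.

Condition on the data, the groups and the starting point. With page starts, $n(\bar f_{(1)}-\bar f)$ is a sum of one uniformly chosen $T_{Q\ell}$ from each cell. These terms are independent with mean zero. Therefore
\begin{equation}\label{eq:cells}
\Rp(f)=\frac1{nN}E\sum_Q\sum_{\ell=1}^LT_{Q\ell}^2.
\end{equation}

With line starts, the starting point falls in a group of cell $Q$ with probability $k_Q/n$. The subsample then contains one uniformly chosen complete group from every other cell. It also contains $k_Q$ records of cell $Q$, one from each position within a group. Let $T_Q^*$ be the sum of $f-\bar f_Q$ over these records. The contributions of different cells are still independent, and the cross terms vanish. Hence
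\begin{equation}\label{eq:cells2}
\Rl(f)\le\Rp(f)+\frac1{n^2}\sum_Q\frac{k_Q}nE(T_Q^*)^2.
\end{equation}

\noindent{\sc Step 2. Proof of (i).}
Under either rule, each of the $k_Q$ positions is filled from a uniformly distributed group. By the Cauchy--Schwarz inequality, the conditional second moment of the contribution of cell $Q$ is at most $k_Q^2v_Q$. Thus
\[
nR(f)\le2^dk_0\,\omega^2(f),\qquad\text{where }\omega^2(f)=E\sum_Q\frac{k_Q}nv_Q\le\sigma^2.
\]
This proves the first assertion.

The functional $\omega$ is a seminorm bounded by the $L^2(P)$ norm. Compactly supported Lipschitz functions are dense in $L^2(P)$. It therefore suffices to show that $\omega(f)\to0$, uniformly in $N$, for a Lipschitz $f$ supported in $[-u,u]^d$. Clipping all coordinates to $[-u,u]$ does not change such an $f$. When a part is cut along coordinate $j$, the ranges of the clipped coordinate in the $J$ new parts have total length at most $2u$. So the squared range of each clipped coordinate, averaged over the cells, is at most $4u^2/J$. Since $k_Q/n\le2J^{-d}$, we obtain $\omega^2(f)\le C_f/J$, with $C_f$ free of $n$ and $N$. As $J\to\infty$, part (i) follows from (\ref{eq:identity}).

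\medskip
\noindent{\sc Step 3. Distribution within the boxes.}
Assume (C1), so that ties have probability zero. Let $\mathcal G$ be generated by the cell of every index, the index defining every cut, and the values of the cut records. Fix the values of the proposed cut records. A compatible assignment to cells then occurs exactly when every other record lies in the box of its assigned cell, up to a null set. This is a product event.

Given $\mathcal G$, the other records are therefore independent, and each has distribution $P$ conditioned on its box. After rescaling, their density lies between $\lambda^{-2}$ and $\lambda^2$. Since $k_0\le k_Q\le2^dk_0$, Lemma \ref{le:key} shows that the groups $S_{Q\ell}$ of cell $Q$ satisfy
\begin{equation}\label{eq:cond}
E\Big\{\sum_\ell\|e(S_{Q\ell})\|^2\,\Big|\,\mathcal G\Big\}\le C.
\end{equation}

\noindent{\sc Step 4. Size of the boxes.}
Let $h_Q\le1$ be the longest side of the box of cell $Q$. It is $\mathcal G$-measurable. We claim that
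\begin{equation}\label{eq:width}
Eh_Q^u\le CJ^{-u}\qquad\text{for }0<u\le2r+2.
\end{equation}
Apply the conditioning of Step 3 to the first $j-1$ stages of cutting. Consider a resulting part with $M'$ records, and note that $M'\ge Jk_0$. Fewer than $d$ of them are cut records. The $j$th coordinates of the other $M''\ge M'/2$ records are independent, with a common distribution function $F$ whose density is at least $\lambda^{-2}$ on $[0,1]$.

Let $U_{(i)}$ be the order statistics of the images of these coordinates under $F$. Put $U_{(i)}=0$ for $i\le0$ and $U_{(i)}=1$ for $i>M''$. A new part occupies fixed ranks $i_1+1,\dots,i_2$ among the $M'$ records, where $i_2-i_1\le2M'/J$. Its $j$th side has length at most $\lambda^2\{U_{(i_2+1)}-U_{(i_1-d)}\}$. The term in braces is a sum of at most $2M'/J+d+1$ uniform spacings. By the moment formula of the beta distribution, its moment of order $u=2r+2$ is at most
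\[
\Big(\frac{2M'/J+d+1+u}{M''+1}\Big)^u\le CJ^{-u}.
\]
Summing over $j$ proves (\ref{eq:width}) for $u=2r+2$. Jensen's inequality gives the smaller exponents.

\medskip
\noindent{\sc Step 5. Proof of (ii).}
Expand $f$ to degree $\lceil s\rceil-1\le r$ at the lower corner of the box of $Q$. In the rescaled variable $z$, the Taylor polynomial is a constant plus $\gamma_Q^\top\phi(z)$. The absolute values of the entries of $\gamma_Q$ sum to at most $C\|f\|_sh_Q$. The remainder is at most $C\|f\|_sh_Q^s$ on the box. Since the group sizes are bounded,
\[
T_{Q\ell}^2\le C\|f\|_s^2\big\{h_Q^2\|e(S_{Q\ell})\|^2+h_Q^{2s}\big\}.
\]
Insert this into (\ref{eq:cells}), and apply (\ref{eq:cond}) and then (\ref{eq:width}). We obtain
\[
\Rp(f)\le C\|f\|_s^2\,\frac{J^d}{nN}\big(J^{-2}+LJ^{-2s}\big).
\]
Since $J^d\asymp n$ and $L=N/n$, this is (\ref{eq:page}).

Finally, $|T_Q^*|\le C\|f\|_sh_Q^{\min(s,1)}$. So the last term of (\ref{eq:cells2}) is at most $C\|f\|_s^2n^{-2-2\min(s,1)/d}$. For $s\le1$, it is absorbed by the term $n^{-1-2s/d}$. This proves (\ref{eq:line}). Formula (\ref{eq:main}) follows from (\ref{eq:identity}), because $\alpha\le2+2/d$ exactly when $s\le d/2+1$. \qed

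\scsubsection{Appendix D. Proof of Theorem 2}

Here constants depend on $(d,s,\lambda)$. Let $I=\lceil(4\nu)^{1/d}\rceil$ and $H=I^d$, so that $4\nu\le H\le2^{d+2}\nu$. Fix an infinitely differentiable function $0\le\chi\le1$ that has compact support in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. For independent uniform signs $\epsilon_u$, define
\[
f(x)=c_0I^{-s}\sum_{u\in\{0,\dots,I-1\}^d}\epsilon_u\chi(Ix-u).
\]
The summands are supported in $H$ disjoint cubes. Hence $\|f\|_s\le1$ for a small constant $c_0$.

Let $N_u$ count the records with $IX_i-u\in[1/4,3/4]^d$. It is binomial with mean at least $N/(\lambda2^dH)\ge16$. Call cube $u$ {\it full} if $N_u\ge N/(\lambda2^{d+1}H)$. By Chebyshev's inequality, each cube is full with probability at least $3/4$. The estimator evaluates $f$ in at most $\nu\le H/4$ cubes. So the expected number of full cubes without an evaluation is at least $H/2$.

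Condition on the records, the random numbers of the estimator, and the signs of the cubes in which it evaluated $f$. This determines $T$, while the remaining signs are still independent and uniform. In $\bar f$, the sign of a full cube has a coefficient of at least $c_0I^{-s}/(\lambda2^{d+1}H)$. Therefore, on average over the signs,
\[
E(T-\bar f)^2\ge\frac H2\Big(\frac{c_0I^{-s}}{\lambda2^{d+1}H}\Big)^2\ge c\,\nu^{-1-2s/d}.
\]
The same bound holds for at least one fixed choice of signs.

For any ordering, $T=\bar f_{(1)}$ is an admissible estimator with $\nu=n$. Hence $\sup_fR(f)\ge cn^{-\alpha}$. A fixed multiple of the first coordinate shows that $\sup_f\sigma^2\ge c$. By (\ref{eq:identity}), these two facts give the lower bound in (\ref{eq:minimax}). Theorem \ref{th:main}(ii) gives the upper bound. \qed

\scsubsection{Appendix E. Proof of Theorem 3}

Let $E^*$ denote expectation given the ordered file. Put $V=E^*(\bar f_{(1)}-\bar f)^2$ and $v=N^{-1}\sum_i\{f(X_i)-\bar f\}^2$. Then $E^*V_B=V$. Since all records have the same inclusion probability, $E^*W_B=v-V$. Now $EV=R(f)$ and $Ev=(N-1)\sigma^2/N$. Hence $E\{\SE^2(f)\}=R(f)/B+\sigma^2/N$, which equals $\var(\fB)$ by (\ref{eq:identity}).

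Under (C1) and (C2), the bound (\ref{eq:page}) gives $R(f)\to0$ and $NR(f)/B\to0$. It follows that
\[
\fB=\bar f+o_p(N^{-1/2}),\qquad V_B=o_p(1),\qquad NV_B/B=o_p(1).
\]
The statistic $W_B$ equals the SAS mean of $f^2$ minus $B^{-1}\sum_b\bar f_{(b)}^2$. Since $f$ is bounded, Theorem \ref{th:main}(i) applies to both $f^2$ and $f$. It shows that these two terms converge in probability to $Ef^2(X_1)$ and $\mu^2$. Thus $N\SE^2(f)\to\sigma^2$ in probability. The central limit theorem for $\bar f$ and Slutsky's lemma finish the proof. \qed

\scsubsection{Appendix F. Proofs of Theorems 4 and 5}

\noindent{\sc Step 1. Proof of Theorem \ref{th:general}.}
Constants may now depend on $f$ and $g$. Every page takes $k_Q$ records from cell $Q$. So every page mean is within $C\sum_Q(k_Q/n)h_Q^{\min(s,1)}$ of $\bar f$, and this quantity is $o_p(1)$ by (\ref{eq:width}). With probability tending to one, $\bar f$ and all page means therefore lie in a ball around $\mu$ on which $g$ has bounded second derivatives. On this event,
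\[
\big|\hat\theta_B-g(\bar f)-\dot g(\bar f)^\top(\fB-\bar f)\big|\le\frac CB\sum_{b=1}^B\|\bar f_{(b)}-\bar f\|^2.
\]
Let $R$ be the sum of $\Rp$ over the components of $f$. Then $\hat\theta_B-g(\bar f)=O_p\{(R/B)^{1/2}+R\}$. By (\ref{eq:page}), (C2) and (C3), this is $o_p(N^{-1/2})$.

The map $u\mapsto N\SE^2(u^\top f)$ is a quadratic form. By Appendix E, it converges in probability to $u^\top\Sigma u$ for each fixed $u$, so its matrix converges to $\Sigma$. Also, $\dot g(\fB)\to\dot g(\mu)$ in probability. The delta method for $g(\bar f)$ now gives the limit distribution.

\medskip
\noindent{\sc Step 2. Proof of Theorem \ref{th:z}.}
By Theorem \ref{th:main}(i), the subsample mean of any continuous function converges in probability to its expectation. The families $\{\psi(\cdot,\theta):\theta\in\Theta\}$ and $\{\partial_\theta\psi(\cdot,\theta):\theta\in\Theta\}$ are compact in the uniform norm. For these families, the convergence is therefore uniform in $\theta$. Since the zero is unique, $\hat\theta_{(b)}\to\theta_0$ in probability.

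With probability tending to one, $\hat\theta_{(b)}$ is then an interior minimizer at which the Jacobian is nonsingular. Hence it solves the estimating equation. Put $f=\psi(\cdot,\theta_0)$. Integrating the Jacobian along the segment from $\theta_0$ to $\hat\theta_{(b)}$ gives
\[
\hat\theta_{(b)}-\theta_0=-\{A+o_p(1)\}^{-1}\bar f_{(b)}.
\]
In the same way, $\hat\theta-\theta_0=-\{A+o_p(1)\}^{-1}\bar f$. Finally, $\bar f=O_p(N^{-1/2})$, and $\bar f_{(b)}-\bar f=o_p(N^{-1/2})$ by (\ref{eq:page}) and (C2) with fixed $B$. Subtracting the two expansions proves the theorem. \qed

\begin{center}{\bf\large REFERENCES}\end{center}

\begin{description}
\item Bakhvalov, N.~S. (1959), ``On the approximate calculation of multiple integrals,'' English translation in {\it Journal of Complexity}, 31 (2015), 502--516.

\item Bansal, N. and Jiang, H. (2025), ``Quasi-Monte Carlo beyond Hardy--Krause,'' {\it ACM--SIAM Symposium on Discrete Algorithms}.

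\item B\'ar\'any, I. and Grinberg, V.~S. (1981), ``On some combinatorial questions in finite-dimensional spaces,'' {\it Linear Algebra and its Applications}, 41, 1--9.

\item Chopin, N. and Gerber, M. (2024), ``Higher-order Monte Carlo through cubic stratification,'' {\it SIAM Journal on Numerical Analysis}, 62, 229--247.

\item Deville, J.-C. and Till\'e, Y. (2004), ``Efficient balanced sampling: the cube method,'' {\it Biometrika}, 91, 893--912.

\item Dwivedi, R. and Mackey, L. (2024), ``Kernel thinning,'' {\it Journal of Machine Learning Research}, 25.

\item Gao, Y., Zhang, R., and Wang, H. (2023), ``On the asymptotic properties of a bagging estimator with a massive dataset,'' arXiv:2304.06278.

\item Gessaman, M.~P. (1970), ``A consistent nonparametric multivariate density estimator based on statistically equivalent blocks,'' {\it The Annals of Mathematical Statistics}, 41, 1344--1346.

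\item Glock, S., K\"uhn, D., Lo, A., and Osthus, D. (2023), ``The existence of designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$,'' {\it Memoirs of the American Mathematical Society}, 284.

\item Haber, S. (1966), ``A modified Monte-Carlo quadrature,'' {\it Mathematics of Computation}, 20, 361--368.

\item Haber, S. (1969), ``Stochastic quadrature formulas,'' {\it Mathematics of Computation}, 23, 751--764.

\item Hayakawa, S., Oberhauser, H., and Lyons, T. (2022), ``Positively weighted kernel quadrature via subsampling,'' {\it Advances in Neural Information Processing Systems}, 35.

\item Karmarkar, N. and Karp, R.~M. (1982), ``The differencing method of set partitioning,'' Technical Report, University of California, Berkeley.

\item Livne, E., Kaplun, G., Malach, E., and Shalev-Shwartz, S. (2023), ``Corgi$^2$: a hybrid offline-online approach to storage-aware data shuffling for SGD,'' arXiv:2309.01640.

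\item Lu, Y., Guo, W., and De~Sa, C. (2022), ``GraB: finding provably better data permutations than random reshuffling,'' {\it Advances in Neural Information Processing Systems}, 35.

\item Pan, R., Zhu, Y., Guo, B., Zhu, X., and Wang, H. (2021), ``A sequential addressing subsampling method for massive data analysis under memory constraint,'' arXiv:2110.00936.

\item Politis, D.~N. (2021), ``Scalable subsampling: computation, aggregation and inference,'' arXiv:2112.06434.

\item Salloum, S., He, Y., Huang, J.~Z., Zhang, X., Emara, T.~Z., Wei, C., and He, H. (2017), ``A random sample partition data model for big data analysis,'' arXiv:1712.04146.

\item Stein, E.~M. and Wainger, S. (2001), ``Oscillatory integrals related to Carleson's theorem,'' {\it Mathematical Research Letters}, 8, 789--800.

\item Turner, P., Meka, R., and Rigollet, P. (2020), ``Balancing Gaussian vectors in high dimension,'' {\it Conference on Learning Theory}.

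\item Wang, D., Wang, H., and Hu, Q. (2026), ``Maximum-variance-reduction stratification for improved subsampling,'' arXiv:2601.18075.

\item Wu, S., Zhu, X., and Wang, H. (2023), ``Subsampling and jackknifing: a practically convenient solution for large data analysis with limited computational resources,'' arXiv:2304.06231.

\item Zou, T., Li, X., Liang, X., and Wang, H. (2021), ``On the subbagging estimation for massive data,'' arXiv:2103.00631.
\end{description}

\end{document}
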